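\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Linear Quadratic Optimal Control with $k$ Convex\\ Integral Quadratic Constraints\\ in $O(k^{1/3}\log(k/\e))$ Riccati Rounds}
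\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a linear quadratic (LQ) optimal control problem with a fixed terminal state and $k$ convex integral quadratic constraints, and ask how many successive rounds of LQ problems without integral constraints are needed to solve it.
If the problem is feasible and an upper bound for its value is known, then $O(k^{1/3}\log(k/\e))$ rounds give accuracy $\e$, relative to this bound and to the constraint levels.
Each round uses one Riccati equation, at most $2k+2$ reference signals, and two convex programs in $O(k)$ variables.
The corresponding bound for interior-point methods is $O(k^{1/2}\log(k/\e))$.
We also prove that the exponent $1/3$ is optimal for methods that access the plant only through an inexact LQ solver.
If the solver guarantees a relative duality gap $\delta>0$, a randomized method with $M$ calls per round needs $\Omega(k^{1/3}/\log(kM/\delta))$ rounds in the worst case, already for $\e=1/10$.
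The hard problems are time-invariant and strictly feasible, and their dimension is $\exp(O(k^{1/3}))$.

\medskip
\noindent{\bf Key words.} linear quadratic optimal control, integral quadratic constraint, Riccati equation, barrier method, parallel complexity

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49M29, 90C25, 90C51, 90C60

\section{Introduction}

An LQ problem with one quadratic criterion is solved by a backward sweep of a Riccati equation followed by a forward sweep of the closed-loop system.
A design problem usually has many criteria: each actuator has an energy budget, and each output has a tolerance.
The criteria are then combined with weights, the sweeps are carried out, the weights are corrected, and the process is repeated.
Sweeps with known data can be run side by side, but each correction has to wait for the previous one.
This paper is about the number of corrections.

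Consider the system
\begin{equation}\label{state}
\dot X(s)=A(s)X(s)+B(s)u(s),\quad s\in[0,T],\qquad X(0)=X_0\in\R^n .
\end{equation}
Given a target $X_T$, let $\cU$ be the set of $u\in L^2(0,T;\R^m)$ for which $X(T)=X_T$, and put
\[
J_i(u)=\int_0^T\big[\la Q_i(s)X(s),X(s)\ra+\la R_i(s)u(s),u(s)\ra\big]ds,\qquad i=0,1,\dots,k,
\]
with positive semi-definite $Q_i$ and $R_i$. Let $c_1,\dots,c_k>0$.

\medskip
\noindent{\bf Problem (CLQ).} Minimize $J_0(u)$ over all $u\in\cU$ such that $J_i(u)\le c_i$ for $i=1,\dots,k$.

\medskip
We denote the optimal value by $V$ and suppose that a positive number $c_0\ge V$ is known, for instance the cost of some feasible control.
A control $u\in\cU$ is called {\it $\e$-optimal} if
\[
J_0(u)\le V+\e c_0,\qquad J_i(u)\le(1+\e)c_i,\quad i=1,\dots,k.
\]

Sun \cite{Sun} solved Problem (CLQ), assuming strict feasibility, by means of a Riccati equation with infinite terminal value. His optimal feedback depends on a maximizer of the dual function
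\begin{equation}\label{dual}
L(\lambda_1,\dots,\lambda_k)=\min_{u\in\cU}\Big\{J_0(u)+\sum_{i=1}^k\lambda_i\big(J_i(u)-c_i\big)\Big\},\qquad\lambda_i\ge0 .
\end{equation}
For a free terminal state, a parameter selection problem of the same kind appears in Lim, Liu, Teo, and Moore \cite{LLTM} and in Lim and Zhou \cite{LZ}.
The cost of this approach is governed by the search for the parameter.

Two kinds of bounds are known for such a search.
The first comes from the interior-point theory of Nesterov and Nemirovskii \cite{NN}, which Faybusovich and Moore \cite{FM} carried over to LQ problems with quadratic constraints.
It gives $O(k^{1/2}\log(k/\e))$ Newton steps, and each step amounts to $O(k)$ LQ problems with a common Riccati equation.
The second comes from the reweighting method of Christiano, Kelner, M\k{a}dry, Spielman, and Teng \cite{CKMST} and its successors \cite{CMMP,EV,CJJ}.
These methods reach the exponent $1/3$, but their bounds grow like a power of $1/\e$.
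For the maximum of $k$ least squares functionals, Manoj and Patel \cite{MP} need of the order of $k^{1/3}\e^{-2/3}$ linear systems, up to logarithms.
Barrier methods with exponents below $1/2$ are known for special problems, such as flows with unit capacities \cite{Madry,KLS}.

Our main purpose is to obtain the exponent $1/3$ together with a logarithmic dependence on $\e$, and to show that this exponent is the right one.
We count {\it rounds}, a round being a batch of LQ tracking problems, without integral constraints, that are solved simultaneously.
We prove that $O(k^{1/3}\log(k/\e))$ rounds suffice, with one Riccati equation per round and with a constant that does not depend on the system.
We then prove that about $k^{1/3}/\log k$ rounds are necessary for methods that see the plant only through an LQ solver of inverse polynomial accuracy.
This holds even if the method is randomized and tries polynomially many different weights in each round.

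For the upper bound, we enclose the minimum of a barrier function between its minima over a smaller and a larger affine space, in the spirit of the hypercircle method of Prager and Synge \cite{PS}.
The barrier contains a steep term that prevents large multipliers from changing quickly.
The main step is to show that one round reduces an enclosure of width of order $k$ by an amount of order $k^{2/3}$.
For the lower bound, we distribute the links of Nesterov's tridiagonal quadratic \cite{Nesterov} at random among the constraints.
The idea of a random chain that is uncovered piece by piece goes back to Nemirovski \cite{Nem}; see also \cite{WS}.
Lower bounds for matrix games accessed by sequential matrix--vector products are proved in \cite{KS,WF}. Here a single call inverts an operator with arbitrary weights.

Section 2 describes the LQ solver and Section 3 states the results.
Section 4 reduces the problem to a sequence of barrier problems.
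Section 5 analyzes one round and completes the proof of the upper bound.
The lower bound is proved in Section 6, and Section 7 gives two examples.

\section{Preliminaries}

Throughout, $K=k+1$, and $C$ denotes positive absolute constants whose value may change from line to line.
We use the hypotheses of \cite{Sun}.

\medskip
{\bf(H1)} On $(0,T)$ we have $A,Q_i\in L^1$, $B\in L^2$, and $R_i\in L^\infty$. The matrices $Q_i,R_i$ are symmetric and positive semi-definite, and $R_0$ is uniformly positive definite.

\smallskip
{\bf(H2)} System \eqref{state} is completely controllable on every subinterval of $[0,T]$.

\medskip
Let $H=H_0\times\dots\times H_k$ be a product of real Hilbert spaces, and write $|\cdot|$ for the norm of each factor.
A {\it weight} is a vector $\lambda\in(0,\infty)^K$. It acts on $H$ by $(\lambda y)_i=\lambda_iy_i$ and defines the inner product $\la y,y'\ra_\lambda=\sum_i\lambda_i\la y_i,y_i'\ra$, with norm $\|\cdot\|_\lambda$ and distance $\dist_\lambda$.
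The symbol $\perp$ refers to the unweighted inner product.

For Problem (CLQ) we take $H_i=L^2(0,T;\R^{n+m})$ and define the outputs
\[
Y_i(u)=\big(Q_i^{1/2}X,\,R_i^{1/2}u\big),\qquad\text{so that}\quad J_i(u)=|Y_i(u)|^2 .
\]
The map $Y$ is affine and continuous, and its linear part is bounded below because of the assumption on $R_0$.
Hence $\cA=Y(\cU)$ is a closed affine subspace of $H$. We put $E=\cA-\cA$.

\medskip
\noindent{\bf Problem (LQ)$_{\lambda,g}$.} Given a weight $\lambda$ and a reference signal $g\in H$, minimize $\|Y(u)-g\|_\lambda^2$ over $u\in\cU$.

\medskip
All problems with the same weight are solved by the same Riccati equation.
To see this, write $g_i=(g_i^X,g_i^u)$ and
\[
Q=\sum_i\lambda_iQ_i,\quad R=\sum_i\lambda_iR_i,\quad q=-\sum_i\lambda_iQ_i^{1/2}g_i^X,\quad\rho=-\sum_i\lambda_iR_i^{1/2}g_i^u .
\]
By \cite[Theorem 3.1 and Propositions 3.2--3.3]{Sun}, the equation
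\[
\dot P+PA+A^\top P+Q-PBR^{-1}B^\top P=0\quad\text{on }[0,T)
\]
has a unique positive definite solution whose least eigenvalue tends to infinity as $s\to T$.
Moreover, if $\dot\Phi=(A-BR^{-1}B^\top P)\Phi$, $\Phi(0)=I$, and $\Psi=P\Phi$, then $\Phi$ and $\Psi$ extend continuously to $[0,T]$, with $\Phi(T)=0$ and $\dot\Psi=-A^\top\Psi-Q\Phi$.

\begin{proposition}\label{prop:ric}
Let {\rm(H1)--(H2)} hold. The solution of Problem {\rm(LQ)}$_{\lambda,g}$ is $u=-R^{-1}[B^\top(PX+\eta)+\rho]$, where
\[
\Phi(s)^\top\eta(s)=-\Psi(T)^\top X_T+\int_s^T\big(\Phi^\top q-\Psi^\top BR^{-1}\rho\big)dr,\qquad s\in[0,T).
\]
\end{proposition}

\begin{proof}
By the Lagrange multiplier rule, the optimal pair has a costate $p$ with $\dot p=-A^\top p-QX-q$ and $Ru+B^\top p+\rho=0$.
Differentiation gives $\frac d{ds}(\Phi^\top p-\Psi^\top X)=\Psi^\top BR^{-1}\rho-\Phi^\top q$.
Integrate over $[s,T]$ and put $\eta=p-PX$.
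\end{proof}

Next we allow for inexact solutions. For $z\in E^\perp$, the number
\[
\|y-g\|_\lambda^2-\|y-g-\lambda^{-1}z\|_\lambda^2=2\la z,y-g\ra-\|\lambda^{-1}z\|_\lambda^2
\]
is the same for all $y\in\cA$. It is therefore a lower bound for the optimal value:
\begin{equation}\label{weak}
\|y-g\|_\lambda^2-\|y-g-\lambda^{-1}z\|_\lambda^2\le\dist_\lambda(g,\cA)^2 .
\end{equation}
Thus $\|y-g-\lambda^{-1}z\|_\lambda^2$ is the duality gap of the pair $(y,z)$.

\begin{definition}\label{def:solver}
Let $0\le\delta<1$. A {\it solver with tolerance $\delta$} for a closed affine subspace $\cA\subset H$ answers each {\it call} $(\lambda,g)$ with a pair $y\in\cA$, $z\in E^\perp$ such that
\begin{equation}\label{tol}
\|y-g-\lambda^{-1}z\|_\lambda^2\le\delta\,\dist_\lambda(g,\cA)^2 .
\end{equation}
For Problem (CLQ) it also returns the control $u\in\cU$ with $Y(u)=y$.
A {\it method} proceeds in {\it rounds}. In each round it submits a finite batch of calls, chosen as a measurable function of the answers from earlier rounds and, if it is randomized, of a random seed. After the last round it chooses its output in the same way.
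\end{definition}

The exact minimizer $y$, with $z=\lambda(y-g)$, satisfies \eqref{tol} with $\delta=0$.
The following lemma lets us change the outputs.

\begin{lemma}\label{lem:change}
Let $\tilde H$ be a second product space, $\tilde c\in\tilde H$, and $G:H\to\tilde H$ a bounded linear map.
Suppose that for each weight $\tilde\lambda$ there is a weight $\lambda$ with $\|Gy\|_{\tilde\lambda}=\|y\|_\lambda$ for all $y$.
Then, knowing only $G$ and $\tilde c$, one can answer a call for $G\cA+\tilde c$ by making one call for $\cA$ with the same tolerance.
\end{lemma}

\begin{proof}
Given $(\tilde\lambda,\tilde g)$, we have $G^*\tilde\lambda G=\lambda$. Put $g=\lambda^{-1}G^*\tilde\lambda(\tilde g-\tilde c)$.
Then $\|Gy+\tilde c-\tilde g\|_{\tilde\lambda}^2$ equals $\|y-g\|_\lambda^2$ plus a nonnegative constant.
Let $(y,z)$ answer $(\lambda,g)$, and let $\varrho=y-g-\lambda^{-1}z$.
Set $\tilde y=Gy+\tilde c$ and $\tilde z=\tilde\lambda(\tilde y-\tilde g-G\varrho)$.
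Since $G^*\tilde z=z$, we have $\tilde z\in(GE)^\perp$. The duality gap of $(\tilde y,\tilde z)$ is $\|G\varrho\|^2_{\tilde\lambda}=\|\varrho\|_\lambda^2$.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_*>0$ with the following property.
Let {\rm(H1)--(H2)} hold, let Problem {\rm(CLQ)} be feasible with $V\le c_0$, and let $0<\e\le1/2$.
Given any solver with tolerance $\delta\le c_*\e^2k^{-3}$, a deterministic method finds in at most
\[
C\,k^{1/3}\log(k/\e)
\]
rounds an $\e$-optimal control $u$ and multipliers $\lambda_1,\dots,\lambda_k>0$ with $J_0(u)\le L(\lambda_1,\dots,\lambda_k)+\e c_0$.
Each round consists of at most $2k+2$ calls, all with the same weight.
\end{theorem}

By Proposition \ref{prop:ric}, such a round requires one Riccati equation.
Between rounds the method solves two convex programs in $O(k)$ variables; see Remark \ref{rem:finite}.
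Strict feasibility is not assumed.
If a control $\bar u\in\cU$ with $J_0(\bar u)\le c_0$ and $J_i(\bar u)\le(1-\sigma)c_i$ for $i\ge1$ is known, and $u$ is $\sigma\e$-optimal, then by convexity $(1-\e)u+\e\bar u$ is exactly feasible and has cost at most $V+2\e c_0$.

\begin{theorem}\label{thm:lower}
Let $0<\delta<1$, and let $k,M\ge1$ and $N\ge0$ be integers such that
\[
(N+1)\big(\log_2(kM/\delta)+9\big)\le(k/10)^{1/3}.
\]
There is a finite family of instances of Problem {\rm(CLQ)} with $k$ constraints, each equipped with a deterministic solver with tolerance $\delta$, such that:

{\rm(i)} The instances are time-invariant and strictly feasible. They satisfy {\rm(H1)--(H2)}, $V\le c_0$, and $n,m\le\exp(Ck^{1/3})$. They differ only in the matrix $B$.

{\rm(ii)} Consider any randomized method that knows all the data except $B$ and uses at most $N$ rounds of at most $M$ calls, with arbitrary weights and reference signals. On some instance of the family, its output is $\frac1{10}$-optimal with probability less than $2/3$.
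\end{theorem}

The two theorems apply to the same model, and together they give the following.

\begin{corollary}
Fix $\alpha>3$ and suppose that
\[
\e\le\tfrac1{10},\qquad k^{-\alpha}\le\delta\le c_*\e^2k^{-3},\qquad 2k+2\le M\le k^\alpha .
\]
Consider methods that access the plant only through a solver with tolerance $\delta$, with at most $M$ calls per round.
For large $k$, the least number of rounds in which such a method finds an $\e$-optimal control, in the worst case over instances of all dimensions and over solvers, lies between $k^{1/3}/(C_\alpha\log k)$ and $C_\alpha k^{1/3}\log k$.
This holds for deterministic methods and for randomized methods with success probability $2/3$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:lower} concerns worst-case solver errors and says nothing about $\delta=0$; see Example \ref{ex:chain}.
Theorem \ref{thm:upper} counts rounds and not arithmetic operations.
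It does not answer the question, raised in \cite{AJK}, of accelerating $\ell_\infty$ regression at high accuracy: when all the factors $H_i$ are one-dimensional, $O(k)$ exact calls reveal the whole problem.
For integral constraints the factors are infinite-dimensional.
\end{remark}

\section{Approach by barrier problems}

In this section and the next, $\cA$ is an arbitrary nonempty closed affine subspace of $H$. Theorem \ref{thm:upper} will follow from a result on minimizing $\max_i|y_i|^2$ over $\cA$.

\begin{theorem}\label{thm:minmax}
There is an absolute constant $c>0$ such that, for $0<\e<1$ and any solver with tolerance $\delta\le c\,\e K^{-3}$, a deterministic method finds $y\in\cA$ and a weight $\bar\lambda$ with $\sum_i\bar\lambda_i=1$ and
\[
\max_i|y_i|^2\le(1+\e)\min_{y'\in\cA}\|y'\|_{\bar\lambda}^2 .
\]
It uses at most $CK^{1/3}\log(K/\e)$ rounds, each of at most $2K$ calls with a common weight. The point $y$ is an affine combination of points returned by the solver.
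\end{theorem}

For a set $F\subset E^\perp$ we write $\cA_F=\cA+F^\perp$. This is a closed affine space containing $\cA$, and it is determined by $F$ and any one point of $\cA$.

\begin{definition}
A {\it center} consists of $y^0\in\cA$, a number $t^0>\max_i|y_i^0|^2$, a weight $\lambda$, and $z^0\in E^\perp$ such that, with $\omega_i=1/(t^0-|y_i^0|^2)$ and $\tau=\sum_i\lambda_i$,
\begin{equation}\label{center}
\lambda_i\ge\omega_i/2\quad\text{for all }i,\qquad\|y\|_\lambda^2\ge\tau t^0-4K\quad\text{for all }y\in\cA_{\{z^0\}} .
\end{equation}
\end{definition}

As in long-step path following, the aim is to pass from a center to another one with $\tau$ doubled.
Fix a center and a number $\Lambda\ge1$, which will be of order $K^{2/3}$.
Let $h(\xi)=\xi-1-\log\xi$, and for $r>0$ put
\[
\phi(r)=-\frac r{16}-\log r+\Lambda\,h\big(\min\{16r,1\}\big),\qquad
\chi(r)=-\phi'(r)=\frac1{16}+\frac1r+\Lambda\Big(\frac1r-16\Big)_+ .
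\]
The function $\phi$ is convex, decreasing, and continuously differentiable.
For $a=(t,y)\in\R\times H$ define
\[
r_i(a)=\omega_i(t-|y_i|^2),\qquad\Theta(a)=2\tau t+\sum_i\phi(r_i(a)),
\]
with $\Theta(a)=+\infty$ unless all $r_i(a)>0$.
Thus $r_i$ is the slack of the $i$th constraint divided by its slack at $a^0=(t^0,y^0)$.
The last term of $\phi$ acts only when a slack has shrunk by a factor of more than $16$.

The function $\Theta$ is convex. Writing $\chi_i(a)=\chi(r_i(a))$, we have
\begin{equation}\label{grad}
\partial_t\Theta(a)=2\tau-\sum_i\omega_i\chi_i(a),\qquad\nabla_y\Theta(a)=2z(a),\quad\text{where }z(a)_i=\omega_i\chi_i(a)y_i .
\end{equation}
Let $D(a,a')=\Theta(a)-\Theta(a')-\la\nabla\Theta(a'),a-a'\ra$, and define $D_\phi(r,r')$ from $\phi$ in the same way.
Since $r_i(a)-r_i(a')=\la\nabla r_i(a'),a-a'\ra-\omega_i|y_i-y_i'|^2$,
\begin{equation}\label{breg}
D(a,a')=\sum_i\Big[D_\phi\big(r_i(a),r_i(a')\big)+\omega_i\chi_i(a')|y_i-y_i'|^2\Big].
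\end{equation}
The term $-\log r$ alone shows that $D_\phi(r,r')\ge h(r/r')\ge0$.

From \eqref{center} we get $\sum_i\omega_i\le2\tau$, so that $\Theta(a)\ge\tau t+\frac1{16}\|y\|_\omega^2-\sum_i\log(\omega_it)$ wherever $\Theta$ is finite.
Hence $\Theta$ has bounded sublevel sets. It is lower semicontinuous and, by \eqref{breg}, strictly convex.
It therefore has a unique minimizer on $\R\times\mathcal B$ for every nonempty closed affine space $\mathcal B\subset H$.

\begin{definition}
A {\it bracket} consists of a point $a=(t,y)\in\R\times\cA$ with $\Theta(a)\le\Theta(a^0)$ and a finite-dimensional subspace $F\subset E^\perp$ containing $z^0$.
Its {\it lower point} $b=(t_b,v)$ is the minimizer of $\Theta$ on $\R\times\cA_F$, and its {\it width} is $\Delta=\Theta(a)-\Theta(b)$.
\end{definition}

The optimality of $b$ gives
\begin{equation}\label{optb}
\partial_t\Theta(b)=0,\qquad z(b)\in F,\qquad\Delta=D(a,b).
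\end{equation}

\begin{lemma}\label{lem:start}
Every bracket satisfies $\Delta\le8K$ and $\tau t\le\tau t^0+4K$.
\end{lemma}

\begin{proof}
Let $a'=(t',y')$ satisfy $y'\in\cA_{\{z^0\}}$ and $\Theta(a')<\infty$. By \eqref{center},
\begin{equation}\label{slack}
\frac12\sum_ir_i(a')\le\sum_i\lambda_i(t'-|y_i'|^2)\le\tau(t'-t^0)+4K .
\end{equation}
Since $\phi(1)<0$ and $-\phi(r)\le r/16+\log r\le r/2$,
\[
\Theta(a^0)-\Theta(a')\le2\tau(t^0-t')+\frac12\sum_ir_i(a')\le\tau(t^0-t')+4K\le8K,
\]
where the last two inequalities both use \eqref{slack}. Take $a'=b$ for the first assertion and $a'=a$ for the second.
\end{proof}

\begin{lemma}\label{lem:double}
If a bracket has width $\Delta\le1/10$, then $y$, $t$, the weight $\lambda_i^+=\omega_i\chi_i(b)$, and $z(b)$ form a center, and $\sum_i\lambda_i^+=2\tau$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{grad} and \eqref{optb}.
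Write $r_i=r_i(b)$, $\chi_i=\chi_i(b)$, $\bar r_i=r_i(a)$, and $S=\sum_i\chi_ir_i$.
By \eqref{breg}, $h(\bar r_i/r_i)\le1/10$. As $h(1/2)$ and $h(2)$ exceed $1/10$, we have $r_i/2\le\bar r_i\le2r_i$. Therefore
\[
\frac1{t-|y_i|^2}=\frac{\omega_i}{\bar r_i}\le\frac{2\omega_i}{r_i}\le2\lambda_i^+,
\]
which is the first condition in \eqref{center}.

Let $y'\in\cA_{\{z(b)\}}$. Since $v$ belongs to the same space, $\la v,y'-v\ra_{\lambda^+}=\la z(b),y'-v\ra=0$, and so
\begin{equation}\label{pyth}
\|y'\|_{\lambda^+}^2\ge\|v\|_{\lambda^+}^2=2\tau t_b-S .
\end{equation}
For $y'=y^0$ this reads $\sum_i\chi_i\le S+2\tau(t^0-t_b)$.
The definition of $\chi$ gives $r\chi(r)\le1+(r+\chi(r))/16$. Summing, and using \eqref{slack} at $b$, we get
\[
S\le K+\frac1{16}\Big(\sum_ir_i+2\tau(t^0-t_b)+S\Big)\le K+\frac{8K+S}{16}.
\]
Hence $S\le8K/5$. By the convexity of $\phi$,
\[
2\tau(t-t_b)=\Delta+\sum_i\big[\phi(r_i)-\phi(\bar r_i)\big]\le\Delta+\sum_i\chi_i(\bar r_i-r_i)\le\Delta+S .
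\]
Now \eqref{pyth} yields $\|y'\|_{\lambda^+}^2\ge2\tau t-\Delta-2S\ge2\tau t-4K$.
\end{proof}

\section{Riccati rounds}

It remains to reduce the width of a bracket from $8K$ to $1/10$. We keep the center fixed. The next lemma is the reason for the last term of $\phi$.

\begin{lemma}\label{lem:stable}
Let $1\le W\le\Lambda$. If $D_\phi(r,r')\le W^2/(36\Lambda)$, then
\[
\frac1{64}\le\frac{\chi(r')+W}{\chi(r)+W}\le64 .
\]
\end{lemma}

\begin{proof}
Put $x=\min\{16r,1\}$, $x'=\min\{16r',1\}$, and $\xi=x/x'$. The last term of $\phi$ contributes to $D_\phi(r,r')$ the amount
\[
\Lambda\big[h(x)-h(x')-h'(x')(16r-16r')\big]\ge\Lambda\big[h(x)-h(x')-h'(x')(x-x')\big]=\Lambda h(\xi).
\]
Indeed, either $h'(x')=0$, or else $h'(x')<0$ and $16r'=x'$, while always $16r\ge x$.
Since $h(\xi)\ge(\sqrt\xi-1)^2$, we obtain $|\sqrt\xi-1|\le W/(6\Lambda)$ and hence $|\xi-1|\le W/(2\Lambda)$.
Let $\chi^*(r)=\Lambda(1/r-16)_+=16\Lambda/x-16\Lambda$. Then
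\[
|\chi^*(r')-\chi^*(r)|=\big(\chi^*(r)+16\Lambda\big)|\xi-1|\le\tfrac12\big(\chi^*(r)+16W\big).
\]
Finally, $\chi^*\le\chi\le17+2\chi^*$ gives $\frac1{16}(\chi^*+16W)\le\chi+W\le2(\chi^*+16W)$, and the assertion follows.
\end{proof}

Let $(a,F)$ be a bracket, with $a=(t,y)$ and lower point $b=(t_b,v)$. A {\it round with parameter $W\in[1,\Lambda]$} consists of three steps.

\begin{enumerate}
\item Put $w_i=\omega_i\big(1+\chi_i(a)/W\big)$ and $\cS=\prod_i\spn\{y_i,v_i\}$. Choose a $w$-orthonormal basis $(g^j)$ of $\cS$. It has at most $2K$ elements.
\item Submit the calls $(w,\,y+g^j)$, and let $(\hat y^j,\hat z^j)$ be the answers. Let $E'\subset E$ be the span of the vectors $\hat y^j-y$. Let $F'\subset E^\perp$ be the span of $z^0$, $z(b)$, and the vectors $\hat z^j$.
\item Let $a'=(t',y')$ minimize $\Theta$ on $\R\times(y+E')$. The new bracket is $(a',F')$. We denote its lower point by $b'=(t_b',v')$ and its width by $\Delta'$.
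\end{enumerate}

\begin{proposition}\label{prop:round}
There is an absolute constant $C_1\ge1$ such that, if $0<\e<1$, $\tau t^0\le8K/\e$, and $\delta\le\e/(K^2\Lambda)$, then
\[
\Delta'\le\max\Big\{\Delta-\frac{W^2}{36\Lambda},\ \frac{C_1W^{5/2}}\Lambda\Big\}.
\]
\end{proposition}

\begin{proof}
Put $\theta=W^2/(36\Lambda)$. We assume that $\Delta-\Delta'\le\theta$ and prove that $\Delta'\le C\sqrt W\,\theta$.

\smallskip
{\it Step 1: neither point has moved far.}
The optimality of $a'$ gives $\partial_t\Theta(a')=0$ and $z(a')\perp E'$, and so $\Theta(a)-\Theta(a')=D(a,a')$.
Since $z(b)\in F\cap F'$, we have $z(b)\perp v'-v$, and so $\Theta(b')-\Theta(b)=D(b',b)$. Thus
\[
D(a,a')+D(b',b)=\Delta-\Delta'\le\theta .
\]
Let $\mu_i=\omega_i\chi_i(a')$ and $\Sigma=D(a',b')+D(b',a')$. Note that $\Delta'\le\Sigma$ by \eqref{optb}.
From \eqref{breg} and $\chi\ge1/16$ we obtain
\begin{equation}\label{moves}
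\|y'-y\|_\mu^2\le\theta,\qquad\|v'-v\|_\omega^2\le16\theta,\qquad\|y'-v'\|_\mu^2\le\Sigma .
\end{equation}
Also $\sum_i\mu_i=2\tau$ by \eqref{grad}, so Lemma \ref{lem:start} gives
\begin{equation}\label{size}
\|y'\|_\mu^2\le2\tau t'\le24K/\e .
\end{equation}
By \eqref{breg}, Lemma \ref{lem:stable} applies to each pair $r_i(a),r_i(a')$. It shows that $w_i$ is within a factor $64$ of $\omega_i+\mu_i/W$. Since $\omega_i\le16\mu_i$, it follows that
\begin{equation}\label{weights}
\mu_i\le CWw_i,\qquad w_i\le C(\omega_i+\mu_i/W),\qquad w_i\le C\mu_i .
\end{equation}

\smallskip
{\it Step 2: $\Sigma$ is a product of two residuals.}
The spaces $E'$ and $w^{-1}F'$ are $w$-orthogonal to each other. Let $\Pi$ be the $w$-orthogonal projection onto the $w$-orthogonal complement of their sum, and put
\[
p=w^{-1}\mu y'=w^{-1}z(a'),\qquad q=y-v' .
\]
We have $\Sigma=\la\nabla\Theta(a')-\nabla\Theta(b'),a'-b'\ra$.
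Both derivatives in $t$ vanish, $z(b')\perp y'-v'$, and $z(a')\perp y'-y$. Hence $\Sigma=2\la p,q\ra_w$.
Now $p$ is $w$-orthogonal to $E'$, so $p-\Pi p\in w^{-1}F'$.
Likewise $q\perp F'$, so $q$ is $w$-orthogonal to $w^{-1}F'$ and $q-\Pi q\in E'$. Consequently
\begin{equation}\label{product}
\Sigma=2\la\Pi p,\Pi q\ra_w\le2\|\Pi p\|_w\|\Pi q\|_w .
\end{equation}

\smallskip
{\it Step 3: both residuals are small.}
Since $\dist_w(y+g^j,\cA)\le1$, inequality \eqref{tol} gives $\|\Pi g^j\|_w^2\le\delta$.
Hence $\|\Pi g\|_w^2\le2K\delta\|g\|_w^2$ for $g\in\cS$, and for every $g\in H$,
\begin{equation}\label{Pi}
\|\Pi g\|_w^2\le2\dist_w(g,\cS)^2+\frac{4\e}{K\Lambda}\|g\|_w^2 .
\end{equation}
The vector $w^{-1}\mu y$ belongs to $\cS$, although $\mu$ was not known when $\cS$ was chosen. By \eqref{moves}--\eqref{weights},
\[
\dist_w(p,\cS)^2\le\sum_i\frac{\mu_i^2}{w_i}|y_i'-y_i|^2\le CW\theta,\qquad\|p\|_w^2\le CW\|y'\|_\mu^2\le\frac{CWK}\e .
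\]
As $1/\Lambda\le36\theta$, we get $\|\Pi p\|_w^2\le CW\theta$ from \eqref{Pi}.

The distance from $q_i$ to $\spn\{y_i,v_i\}$ is at most $|v_i'-v_i|$ and at most $|q_i|$.
Moreover $\|q\|_\mu^2\le2\theta+2\Sigma$ by \eqref{moves}. Therefore \eqref{weights} gives
\[
\dist_w(q,\cS)^2\le C\|v'-v\|_\omega^2+\frac CW\|q\|_\mu^2\le C\Big(\theta+\frac\Sigma W\Big),\qquad\|q\|_w^2\le C(\theta+\Sigma).
\]
As $\Lambda\ge W$, we get $\|\Pi q\|_w^2\le C(\theta+\Sigma/W)$ from \eqref{Pi}.

Inserting both bounds in \eqref{product} yields $\Sigma^2\le C(W\theta^2+\theta\Sigma)$. Hence $\Delta'\le\Sigma\le C\sqrt W\,\theta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minmax}]
Let $\Lambda$ be the least power of $2$ with $\Lambda\ge10C_1K^{2/3}$, and take $c=1/(20C_1)$. Then $\delta\le\e/(K^2\Lambda)$.

Suppose that we have a center with $\tau t^0<8K/\e$. Start from the bracket $(a^0,\spn\{z^0\})$.
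For $W=\Lambda,\Lambda/2,\dots,1$ in turn, perform rounds with parameter $W$ until $\Delta\le C_1W^{5/2}/\Lambda$.
For $W=\Lambda$ this holds at once, by Lemma \ref{lem:start}.
Each later stage starts with $\Delta\le C_1(2W)^{5/2}/\Lambda$, so by Proposition \ref{prop:round} it takes at most $C\sqrt W$ rounds.
After at most $C\sqrt\Lambda\le CK^{1/3}$ rounds in all, we have $\Delta\le C_1/\Lambda\le1/10$.
Lemma \ref{lem:double} then provides a center with $\tau$ doubled.

To obtain the first center, make one call with unit weights and $g=0$, and let $y^0$ be the point returned.
Put $t^*=\inf_{y\in\cA}\max_i|y_i|^2$ and $\nu=\sum_i|y_i^0|^2$. By \eqref{weak} and \eqref{tol}, $\nu\le2Kt^*$.
If $\nu=0$, we are done.
Otherwise $t^0=2\nu$, $\lambda_i=1/(2\nu)$, and $z^0=0$ define a center, because $\omega_i\le1/\nu$ and $\tau t^0=K$. This center has $\tau t^*\ge1/4$.

Every center has $t^0\ge t^*$. So after at most $\lceil\log_2(32K/\e)\rceil$ doublings we reach a center with $\tau t^0\ge8K/\e$, and we stop there.
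With $\bar\lambda=\lambda/\tau$, condition \eqref{center} gives
\[
\min_{y\in\cA}\|y\|_{\bar\lambda}^2\ge\Big(1-\frac\e2\Big)t^0\ge\frac1{1+\e}\max_i|y_i^0|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
After scaling the functionals we may assume that $c_0=\dots=c_k=1$. Put $\kappa=\e/2$ and introduce the outputs
\[
\tilde Y_0=(1,\sqrt\kappa\,Y_0),\qquad\tilde Y_i=(Y_i,\sqrt\kappa\,Y_0),\quad i=1,\dots,k .
\]
Lemma \ref{lem:change} applies, with $\lambda_0=\kappa\sum_i\tilde\lambda_i$ and $\lambda_i=\tilde\lambda_i$ for $i\ge1$.
Use Theorem \ref{thm:minmax} for $\tilde Y(\cU)$ with accuracy $\e^2/3$, which is allowed if $c_*=c/24$.
It gives a weight $\bar\lambda$ and a point $\tilde Y(u)$, where $u\in\cU$ is an affine combination of the controls returned by the solver.
Let $L=L(\bar\lambda_1/\kappa,\dots,\bar\lambda_k/\kappa)$. By \eqref{dual}, the minimum of $\|\tilde Y\|_{\bar\lambda}^2$ over $\cU$ equals $1+\kappa L$, and $L\le V\le1$. Hence
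\[
\kappa J_0(u)+\max\{1,J_1(u),\dots,J_k(u)\}\le\Big(1+\frac{\e^2}3\Big)(1+\kappa L)\le1+\kappa(L+\e).
\]
This implies $J_0(u)\le L+\e\le V+\e$ and $J_i(u)\le1+\kappa(1+\e)\le1+\e$.
\end{proof}

\begin{remark}\label{rem:finite}
The point $a'$ solves a convex program in at most $2K+1$ variables.
The point $b'$ minimizes $\Theta$ under at most $2K+2$ linear equations. It is found from the Lagrange dual, which has that many variables.
Since $\Theta$ depends on $y$ only through the norms $|y_i|$, the data of both programs are inner products of known signals. Their size does not depend on $n$, $m$, or $T$.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}

Put
\[
\ell=\lceil\log_2(kM/\delta)\rceil+8,\qquad d=(N+1)\ell,\qquad\gamma=\sqrt{k/2},\qquad\beta=\sqrt\delta/4 .
\]
The hypothesis gives $10d^3\le k$. Since $d\ge9$, it follows that $k\ge7290$, and therefore $d\ge\ell\ge21$.

\medskip
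{\bf The instances.}
Let $\V$ be the Euclidean space with orthonormal basis $e(\sigma,j),f(\sigma,j)$, where $1\le j\le d$ and $\sigma$ runs over the words of length $\lceil j/\ell\rceil$ in an alphabet of $2^{\ell+2}$ letters. Then $\dim\V\le2d\,4^d$.
An instance is specified by a word $\pi_1\cdots\pi_{N+1}$, labels $i_1,\dots,i_d\in\{1,\dots,k\}$, and a number $\zeta\in\{1,\gamma\}$.
The {\it data of level $r$} are the letter $\pi_r$ and the labels $i_j$ with $\lceil j/\ell\rceil=r$.
For such $j$ we write $e_j=e(\pi_1\cdots\pi_r,j)$ and $f_j=f(\pi_1\cdots\pi_r,j)$.

For $x=(x_0,\dots,x_d)$ define $y(x)\in\R\times\V^k$ by
\[
y_0(x)=1-x_0,\qquad
y_i(x)=\sum_{j=1}^{d-1}x_je_j+\zeta x_de_d+\gamma\sum_{j:\,i_j=i}(x_{j-1}-x_j)f_j,\quad i\ge1 .
\]
This affine map is injective. Its range $\cA_*$ does not contain $0$, since $x_0=1$ and $x_1=0$ make the coefficient of $f_1$ nonzero.
Let $E_*=\cA_*-\cA_*$. Identify $\R\times\V^k$ with $\R^m$, and let $n=m-d-1$.
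Take $T=1$, $A=0$, $X_0=0$, and a fixed $X_T\ne0$.
Choose a constant matrix $B$ of full row rank with kernel $E_*$ and $By(0)=X_T$.
Then (H2) holds, and
\[
u=(u_0,\dots,u_k)\in\cU\iff\int_0^1u(s)\,ds\in\cA_* .
\]
Finally, let $c_0=1$, $c_1=\dots=c_k=d$, and
\[
J_0(u)=\int_0^1\Big(u_0^2+\frac1{10kd}\sum_{i=1}^k|u_i|^2\Big)ds,\qquad J_i(u)=\int_0^1|u_i|^2ds,\quad i\ge1 .
\]
The constant control $y(0)=(1,0,\dots,0)$ is strictly feasible and has cost $1$. This proves (i).

\begin{lemma}\label{lem:sep}
A $\frac1{10}$-optimal control satisfies $J_0\le1/5$ if $\zeta=1$, and $J_0>1/4$ if $\zeta=\gamma$.
\end{lemma}

\begin{proof}
If $\zeta=1$, the constant control $y(1,\dots,1)$ is feasible and has cost $1/10$.
Let $\zeta=\gamma$, and let $y(x)$ be the mean of a $\frac1{10}$-optimal control. Then $|y_i(x)|^2\le1.1\,d$ for $i\ge1$.
So $|x_d|$ and all the differences $|x_{j-1}-x_j|$ are at most $\sqrt{2.2\,d/k}$. Hence
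\[
x_0^2\le2.2\,(d+1)^2d/k\le0.22\,(1+1/d)^2<1/4,
\]
and $J_0\ge(1-x_0)^2>1/4$.
\end{proof}

{\bf The solver.}
It suffices to construct a solver for $\cA_*\subset\R\times\V^k$.
Indeed, Lemma \ref{lem:change} reduces a call for $Y(\cU)$ to a call $(w,g)$ for $\cU$, with $w_0=\lambda_0$ and $w_i=\lambda_i+\lambda_0/(10kd)$.
If $\bar g$ is the time mean of $g$ and $(y,z)$ answers $(w,\bar g)$ for $\cA_*$, then $(y+g-\bar g,\,z)$ answers $(w,g)$ for $\cU$, with the same gap and the same optimal value.
Neither reduction uses $B$.

Let $(w,g)$ be a call for $\cA_*$. By scaling we may assume that $w_1+\dots+w_k=1$. Put $\mu_j=\gamma^2w_{i_j}$.
For $1\le r\le N$ we define a {\it candidate of level $r$}.
Let $j_0=(r-1)\ell$ and $j_1=r\ell$.
Let $g'$ be the part of $g$ along the basis vectors whose word begins with $\pi_1\cdots\pi_r$, taken in each of the $k$ copies of $\V$, and put $\tilde g=g-g'$.
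Thus $\tilde g$ has no component along $e_j$ or $f_j$ for $j>j_0$.
Let $x$ minimize $\|y(x)-\tilde g\|_w$ subject to $x_j=0$ for all $j\ge j_1$, and let $\nu$ be the minimum.
With $I_j=\mu_j(x_{j-1}-x_j)$ and $\mathbf e=(0,e_{j_1},\dots,e_{j_1})$, the candidate is
\[
y=y(x),\qquad z=w\big(y-\tilde g+I_{j_1}\mathbf e\big).
\]
We call it {\it accepted} if
\begin{equation}\label{accept}
\|g'\|_w\le\beta\nu\qquad\text{and}\qquad|I_{j_1}|\le\beta\nu .
\end{equation}
The candidate and the test \eqref{accept} depend only on the call and on the data of levels $1,\dots,r$. In particular they do not depend on $\zeta$, because $x_d=0$.

\begin{lemma}\label{lem:valid}
An accepted candidate is an answer with tolerance $\delta$.
\end{lemma}

\begin{proof}
The space $E_*$ is spanned by the vectors $\partial y/\partial x_j$, $0\le j\le d$.
For $j<j_1$, the vector $z$ is orthogonal to $\partial y/\partial x_j$ by the optimality of $x$.
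For $j>j_1$ the two vectors have disjoint supports.
For $j=j_1$ their inner product is $-I_{j_1}+I_{j_1}=0$. Hence $z\in E_*^\perp$.

Next, $y-g-w^{-1}z=-g'-I_{j_1}\mathbf e$ and $\|\mathbf e\|_w=1$, so the gap is at most $4\beta^2\nu^2=\delta\nu^2/4$.
Also $\|y-g\|_w\ge(1-\beta)\nu$. By \eqref{weak} and $\beta\le1/4$,
\[
\dist_w(g,\cA_*)^2\ge\big[(1-\beta)^2-4\beta^2\big]\nu^2\ge\nu^2/4 .\qedhere
\]
\end{proof}

The solver returns the accepted candidate of lowest level. If there is none, it returns the exact solution.

\medskip
{\bf One level per round.}
Choose all letters and labels independently and uniformly at random.

\begin{lemma}\label{lem:prob}
Fix a call and the data of levels $1,\dots,r-1$. The probability that the candidate of level $r$ is not accepted is at most $1/(16kM)$.
\end{lemma}

\begin{proof}
For a letter $\sigma$, let $m_\sigma$ be the squared $w$-norm of the part of $g$ along the basis vectors whose word begins with $\pi_1\cdots\pi_{r-1}\sigma$.
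Then $\|g'\|_w^2=m_{\pi_r}$.
For $\sigma\ne\pi_r$ the point $y$ has no component along these vectors, so $\nu^2\ge\sum_{\sigma\ne\pi_r}m_\sigma$.
If the first inequality in \eqref{accept} fails, then $(1+\beta^{-2})m_{\pi_r}>\sum_\sigma m_\sigma$.
At most $1+\beta^{-2}\le32/\delta$ letters have this property. So this event has probability at most $8\cdot2^{-\ell}/\delta$.

For $j_0<j<j_1$, the optimality condition for $x_j$ is
\begin{equation}\label{kirch}
I_j=x_j+I_{j+1}.
\end{equation}
These relations are homogeneous, so in estimating absolute values we may assume that $x_{j_1-1}\ge0$.
Recall that $x_{j_1}=0$ and $x_{j-1}=x_j+I_j/\mu_j$. Backward induction shows that $x_j\ge0$ and $I_j\ge0$ for $j_0<j\le j_1$.
It follows that $x_j\le I_j$ and $I_{j+1}\le\mu_{j+1}x_j$ for $j_0<j<j_1$.
The components of $y-\tilde g$ along $e_{j_0+1}$ show that $|x_{j_0+1}|\le\nu$. Therefore
\[
|I_{j_1}|\le\nu\prod_{j=j_0+2}^{j_1}\mu_j .
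\]
Whatever the weight $w$ is, these $\ell-1$ factors are independent, and each has mean $\gamma^2/k=1/2$.
By Markov's inequality, the second inequality in \eqref{accept} fails with probability at most $2^{1-\ell}/\beta\le8\cdot2^{-\ell}/\delta$.
The sum of the two bounds is $16\cdot2^{-\ell}/\delta\le1/(16kM)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
It remains to prove (ii). Fix the seed of the method, and run it on the two instances $\zeta=1$ and $\zeta=\gamma$ with the same random letters and labels.
Call round $r$ {\it good} if the candidate of level $r$ is accepted for each call of that round.
The answers in a good round $r$ are candidates of level at most $r$, selected by tests of level at most $r$.

By induction, the event that rounds $1,\dots,r-1$ are good depends only on the data of levels below $r$.
On this event the calls of round $r$ also depend only on those data, and they are the same in the two runs.
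By Lemma \ref{lem:prob}, all rounds are good with probability at least $1-NM/(16kM)\ge15/16$.
In that case the two runs output the same control, and by Lemma \ref{lem:sep} it is $\frac1{10}$-optimal for at most one of the two instances.

Averaging over the seed, the two success probabilities add up to at most $17/16<4/3$.
Hence the success probability is less than $2/3$ on some instance.
\end{proof}

\section{Examples}

The first example makes a round explicit. The second explains the exponent and the role of the tolerance in Theorem \ref{thm:lower}.

\begin{example}
Consider a controllable time-invariant system $\dot X=AX+\sum_{i=1}^kB_iu_i$ with an energy budget for each actuator:
\[
J_i(u)=\int_0^T|u_i|^2ds\le c_i,\qquad J_0=J_1+\dots+J_k .
\]
By Lemma \ref{lem:change}, a call amounts to minimizing $\sum_iw_i\int_0^T|u_i-g_i|^2ds$ over $\cU$, with $w_i=\lambda_0+\lambda_i$.
The solution is $u_i(s)=g_i(s)+w_i^{-1}B_i^\top e^{A^\top(T-s)}p$, where
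\[
\Big(\sum_{i=1}^k\frac1{w_i}\int_0^Te^{As}B_iB_i^\top e^{A^\top s}ds\Big)p
=X_T-e^{AT}X_0-\sum_{i=1}^k\int_0^Te^{A(T-s)}B_ig_i(s)\,ds .
\]
So a round of our method is one linear system with a weighted Gramian and at most $2k+2$ right-hand sides.
By Theorem \ref{thm:upper}, $O(k^{1/3}\log(k/\e))$ such systems suffice, however badly the Gramians are conditioned.
\end{example}

\begin{example}\label{ex:chain}
Let $\dot X=u_0$, $X(0)=0$, $X(1)=1$, and $u=(u_0,\dots,u_d)$ with $d<k$. For distinct labels $i_1,\dots,i_d$ put
\[
J_0(u)=\int_0^1|u|^2ds,\qquad J_i(u)=\int_0^1\Big[\sum_{j=1}^du_j^2+\frac k2\sum_{j:\,i_j=i}(u_{j-1}-u_j)^2\Big]ds .
\]
The control $(1,\dots,1)$ has $J_i=d$ for all $i\ge1$.
A control in $\cU$ that ignores the end of the chain, so that $u_d=0$, has $\max_{i\ge1}J_i\ge k/(2d^2)$.
The end of the chain therefore matters as long as $d$ is small compared with $k^{1/3}$.

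For unit weights and $g=0$, the optimal control is constant, with $u_0=1$ and
\[
\frac k{2k+2}(u_{j-1}-u_j)=u_j+\dots+u_d,\qquad j=1,\dots,d .
\]
Hence $0<u_j<u_{j-1}/3$, and $J_{i_j}$ exceeds the value of an unlabeled constraint by a positive amount smaller than $9^{1-j}k$.
One exact solution thus singles out all the labeled constraints, but the signal from the $j$th is exponentially small in $j$.
This is why the proof in Section 6 needs $\delta>0$.
\end{example}

\section{Conclusions}

For a feasible LQ problem with a fixed terminal state and $k$ convex integral quadratic constraints, an $\e$-optimal control and multipliers certifying its cost can be found with $O(k^{1/3}\log(k/\e))$ successive Riccati equations.
In high dimension, and for a black-box solver of inverse polynomial accuracy, neither randomization nor polynomially many parallel calls can lower the exponent $1/3$.
Theorem \ref{thm:minmax} uses only the Hilbert space structure, so it applies equally to stochastic and distributed parameter systems whenever the corresponding tracking problems can be solved.
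We do not know whether the lower bound persists for exact solvers or for systems of polynomial dimension, and the precise logarithmic factors remain to be determined.

\begin{thebibliography}{99}\small

\bibitem{AJK} D.~Adil, S.~Jiang, and R.~Kyng, {\it Acceleration meets inverse maintenance: Faster $\ell_\infty$-regression}, arXiv:2409.20030.

\bibitem{CJJ} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, and K.~Tian, {\it Acceleration with a ball optimization oracle}, Proc. NeurIPS, 2020; arXiv:2003.08078.

\bibitem{CMMP} H.~H.~Chin, A.~M\k{a}dry, G.~L.~Miller, and R.~Peng, {\it Runtime guarantees for regression problems}, Proc. ITCS, 2013; arXiv:1110.1358.

\bibitem{CKMST} P.~Christiano, J.~A.~Kelner, A.~M\k{a}dry, D.~A.~Spielman, and S.-H.~Teng, {\it Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs}, Proc. STOC, 2011.

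\bibitem{EV} A.~Ene and A.~Vladu, {\it Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares}, Proc. ICML, 2019; arXiv:1902.06391.

\bibitem{FM} L.~Faybusovich and J.~B.~Moore, {\it Infinite-dimensional quadratic optimization: Interior-point methods and control applications}, Appl. Math. Optim., 36 (1997), 43--66.

\bibitem{KLS} T.~Kathuria, Y.~P.~Liu, and A.~Sidford, {\it Unit capacity maxflow in almost $O(m^{4/3})$ time}, Proc. FOCS, 2020.

\bibitem{KS} G.~Kornowski and O.~Shamir, {\it The oracle complexity of simplex-based matrix games}, arXiv:2412.06990.

\bibitem{LLTM} A.~E.~B.~Lim, Y.~Q.~Liu, K.~L.~Teo, and J.~B.~Moore, {\it Linear-quadratic optimal control with integral quadratic constraints}, Optimal Control Appl. Methods, 20 (1999), 79--92.

\bibitem{LZ} A.~E.~B.~Lim and X.~Y.~Zhou, {\it Stochastic optimal LQR control with integral quadratic constraints and indefinite control weights}, IEEE Trans. Automat. Control, 44 (1999), 1359--1369.

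\bibitem{Madry} A.~M\k{a}dry, {\it Navigating central path with electrical flows: From flows to matchings, and back}, Proc. FOCS, 2013.

\bibitem{MP} N.~S.~Manoj and K.~K.~Patel, {\it Distributionally robust linear regression with block Lewis weights}, arXiv:2607.00252.

\bibitem{Nem} A.~Nemirovski, {\it On parallel complexity of nonsmooth convex optimization}, J. Complexity, 10 (1994), 451--463.

\bibitem{Nesterov} Y.~Nesterov, {\it Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, {\it Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, Philadelphia, 1994.

\bibitem{PS} W.~Prager and J.~L.~Synge, {\it Approximations in elasticity based on the concept of function space}, Quart. Appl. Math., 5 (1947), 241--269.

\bibitem{Sun} J.~Sun, {\it Linear quadratic optimal control problems with fixed terminal states and integral quadratic constraints}, arXiv:1705.03656.

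\bibitem{WS} B.~Woodworth and N.~Srebro, {\it Tight complexity bounds for optimizing composite objectives}, Proc. NeurIPS, 2016.

\bibitem{WF} W.~Wu and C.~Fang, {\it Randomized matvec lower bounds for simplex-based matrix games}, arXiv:2610.02095.

\end{thebibliography}

\end{document}
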